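# Thompson sampling with predictive Bayes: exact regret exponents for two arms and finite models

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive Bayes (PB) fits a posterior distribution through the log-loss of its predictive distribution. It is the case $\gamma=1$ of entropic-risk variational inference. Futami et al. (2022) gave a concentration theory for small $\gamma$, but observed that PB performs poorly in Thompson sampling, and they conjectured that their ensembles lacked diversity. In this paper, we show that the exact minimizer also fails, because it explores too much. We study two-armed bandits with a finite, well-specified model whose densities are linearly independent and have bounded ratios, and with a fixed temperature $\alpha\le1$. For $\gamma<1$, the regret is logarithmic, and we find its constant. For $\gamma=1$, the regret on every fixed instance with unequal means is $T^{\beta+o(1)}$, where $\beta\in[1/2,2/3)$ is given by the principal Dirichlet eigenvalue of an explicit cone. When the model has two elements, $\beta=7/12$. In that case, the lower bound survives any data-dependent temperature, any convex penalty minimized at the prior, and the use of bounded kernel scores that separate the two distributions. Finally, we prove a lower bound of order $\sqrt T$ for the Gaussian location model on a compact interval.

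## 1 INTRODUCTION

Predictive Bayes replaces the averaged log-loss of Bayesian inference with the log-loss of the averaged model (Masegosa, 2020; Morningstar et al., 2020). Futami et al. (2022) embedded it in a family of risk-seeking objectives, called Ent-VI, with a risk parameter $\gamma>0$. The limit $\gamma\to0$ is standard variational inference, and $\gamma=1$ is PB. Their question was whether individual draws from these posteriors are accurate, in addition to the predictive distribution.

Their work leaves two issues open. i) Their concentration theorem is stated for $\gamma<1/2$, so it excludes PB itself. ii) Their Appendix N.4 uses Ent-VI with $\gamma=1$ for Thompson sampling, which acts on individual draws. It is the worst of three methods on all four datasets. They conjectured that the cause is the absence of a repulsion term among the ensemble members.

We address both issues by computing the regret of Thompson sampling when the Ent-VI objective is minimized exactly. For two arms, a well-specified two-element model with bounded likelihood ratios, and a temperature $\alpha\le1$, our results are as follows.

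| Risk parameter | Regret on a fixed instance |
|---|---|
| $0<\gamma<1$ | $\Theta(\ln T)$, with an explicit constant |
| $\gamma=1$ (PB) | $T^{7/12+o(1)}$ |
| $\gamma>1$ | $\Theta(T)$ |

Thus good behavior extends to all $\gamma<1$ and stops at PB. The second row applies, for example, to Bernoulli arms whose means are known to lie in $\{1/4,3/4\}$. On this one easy instance, PB has a regret of larger order than the $\sqrt T$ that standard algorithms guarantee on all Bernoulli instances.

For larger finite models with linearly independent densities, the exponent of PB depends on the correlations among the likelihood ratios. We determine it for every instance and show that its infimum and supremum are $1/2$ and $2/3$. We also show that tuning cannot improve the exponent $7/12$ in the two-element model, and that polynomial regret occurs in a continuous model.

## 2 RELATED WORK

PB has recently been studied as predictive variational inference (Lai et al., 2024) and as the predictively oriented posterior (McLatchie et al., 2025). The latter work covers kernel scores and proves, under regularity conditions, that the predictive risk in well-specified models exceeds that of a Gibbs posterior by $O(\ln n/\sqrt n)$. Javeed et al. (2026) and McLatchie et al. (2026) analyzed approximations of these posteriors. We are not aware of a regret bound for Thompson sampling with PB or Ent-VI.

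With Bayesian posteriors, Thompson sampling has logarithmic regret in standard models (Kaufmann et al., 2012; Agrawal and Goyal, 2013). The closest negative result is that of Phan et al. (2019), who constructed approximate posteriors with small constant divergence error and linear regret. Honda and Takemura (2014) obtained polynomial regret from priors that explore too little. In our setting, the posterior is consistent, and the loss comes from excess exploration caused by the objective. We use a comparison argument of Agrawal and Goyal (2013) in Lemma 2.

Our proofs also draw on two classical topics. Maximum likelihood at a boundary point is asymptotically a projection onto a cone (Chernoff, 1954; Self and Liang, 1987). The probability that Brownian motion stays in a cone, or spends little time outside it, is governed by a Dirichlet eigenvalue (Spitzer, 1958; DeBlassie, 1987; Meyre and Werner, 1995). Our contribution is to show how these two effects determine the regret under adaptive sampling.

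## 3 PRELIMINARIES

### 3.1 Notations and settings

The model is a family of reward densities $\{p_\theta\}_{\theta\in\Theta}$ with finite means $\mu(\theta)$, and $\pi$ is a prior. Given rewards $x_1,\dots,x_n$ and a temperature $\alpha>0$, the Ent-VI posterior $q_n$ minimizes

$$
-\frac1\gamma\sum_{i=1}^n\ln \mathbb E_{q(\theta)}\big[p_\theta(x_i)^\gamma\big]+\frac{\mathrm{KL}(q|\pi)}{\alpha} \tag{1}
$$

over all distributions $q$ on $\Theta$. This is $n$ times Eq.(7) of Futami et al. (2022), and $q_0=\pi$. In all models below, the minimizer exists by compactness and is unique by strict convexity. It has a positive density with respect to $\pi$, because $t\ln t$ has slope $-\infty$ at zero.

### 3.2 Thompson sampling

There are two arms with parameters $\theta_1,\theta_2\in\Theta$ and gap $\Delta:=\mu(\theta_1)-\mu(\theta_2)>0$. Arm $a$ has an i.i.d. reward sequence with density $p_{\theta_a}$, and the two sequences are independent. We write $q^a_n$ for the posterior computed from the first $n$ rewards of arm $a$.

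In each round, Thompson sampling draws $\vartheta_1$ and $\vartheta_2$ independently from the current posteriors. It plays the arm with the larger $\mu(\vartheta_a)$, and it breaks ties by a fair coin. Let $N(T)$ be the number of plays of arm 2 in $T$ rounds. The regret is $R(T):=\Delta\,\mathbb E N(T)$. We also define

$$G:=\{\theta\in\Theta:\mu(\theta)\ge\mu(\theta_1)\}.$$

The instance is fixed as $T\to\infty$. The constants $c,C>0$ never depend on $T$ or on the sample size, and they may change from line to line.

## 4 METHOD

We treat $\gamma<1$ in Section 4.1 and PB in Sections 4.2 and 4.3. Sections 4.4 and 4.5 give lower bounds for modified objectives and for a continuous model.

### 4.1 Logarithmic regret of Ent-VI

**Assumption 1.** *$\Theta$ is finite, $\pi$ has full support, the distributions $p_\theta$ are distinct, and there is $B<\infty$ such that $p_\theta\le Bp_{\theta'}$ for all $\theta,\theta'$.*

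**Theorem 1.** *Under Assumption 1, for $\gamma\in(0,1)$ and $\alpha\in(0,1]$,*

$$
\lim_{T\to\infty}\frac{R(T)}{\ln T}=\frac{\Delta}{\alpha\min_{\theta\in G}D_\gamma(\theta_2,\theta)},\qquad
D_\gamma(\theta',\theta):=\frac1\gamma\Big(1-\int p_{\theta'}^{1-\gamma}p_\theta^{\gamma}\Big).
$$

The proof is in Appendix B. The divergence $D_\gamma$ tends to the KL divergence as $\gamma\to0$, and $D_{1/2}$ is twice the squared Hellinger distance. Since $D_1=0$, the constant diverges at PB.

### 4.2 Regret exponent of PB

For $\gamma=1$, the data enter only through the mixture $\mathbb E_qp_\theta$. We assume that this mixture identifies $q$, so that the failure below is not due to non-identifiability.

**Assumption 2.** *The densities $\{p_\theta\}_{\theta\in\Theta}$ are linearly independent.*

Let $J:=\Theta\setminus\{\theta_2\}$, and define the positive definite matrix

$$
\Sigma_{jk}:=\int \frac{(p_j-p_{\theta_2})(p_k-p_{\theta_2})}{p_{\theta_2}},\qquad j,k\in J.
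$$

For $w\in\mathbb R^J$, let

$$
\Pi(w):=\operatorname*{argmax}_{u\ge0}\Big\{u^\top w-\tfrac12u^\top\Sigma u\Big\},\qquad
\mathcal C:=\{w:\Pi_j(w)>0\text{ for some }j\in G\}. \tag{2}
$$

We call the open cone $\mathcal C$ the exploration cone. With $\nu:=\mathcal N(0,\Sigma)$, its principal Dirichlet eigenvalue is

$$
\lambda:=\inf\big\{\mathcal D(f): f\in C_c^\infty(\mathcal C),\ \|f\|_{L^2(\nu)}=1\big\},\qquad
\mathcal D(f):=\frac12\int\nabla f^\top\Sigma\nabla f\,d\nu. \tag{3}
$$

**Theorem 2.** *Under Assumptions 1 and 2, for $\gamma=1$ and $\alpha\in(0,1]$, we have $0<\lambda<\infty$ and*

$$
R(T)=T^{\beta+o(1)},\qquad \beta=\max\Big\{\frac12,\ \frac23-\frac\lambda6\Big\}.
$$

*Moreover, $R(T)\ge c\sqrt T$ for all large $T$.*

The proof is in Appendix C. The exponent does not depend on the prior or the temperature. It has a closed form for small models.

**Corollary 1.** *In the setting of Theorem 2, the following hold.*

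*i) If $|\Theta|=2$, then $\beta=7/12$.*

*ii) Let $|\Theta|=3$, and let $\cos\varphi$ be the correlation coefficient of $\Sigma$. Put $\omega=90^\circ+\varphi$ if $|G|=1$, and $\omega=180^\circ+\varphi$ if $|G|=2$. Then $\beta=2/3-15^\circ/\omega$. Every exponent in $(1/2,5/8)$ occurs for some such model.*

*iii) There are finite models for which $\beta$ is arbitrarily close to $2/3$.*

The proof is in Appendix D.

### 4.3 Intuition of the exponent

Here we explain the value $7/12$ informally. Let $W_n$ be the sum of the centered likelihood ratios $p_{\theta_1}/p_{\theta_2}-1$ over the first $n$ rewards of arm 2. The posterior mass of the wrong parameter is of order $W_n/n$ when $W_n$ is large and positive. It is about $e^{\alpha W_n}$ when $W_n$ is large and negative. For $\gamma<1$, the corresponding walk has a negative drift. For PB, it has no drift.

Arm 1 behaves in the same way. Its posterior often keeps a mass of order $t^{-1/2}$ on the wrong parameter, which forces about $\sqrt T$ plays of arm 2.

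While $W_n$ is positive, arm 2 is also played because of its own posterior, with probability about $n^{-1/2}$ per round. This can produce $T^{2/3}$ plays in $T$ rounds. While $W_n$ is negative, only forced plays move the walk. So a run of $T^{2/3}$ plays requires that the walk be negative for at most about $\sqrt T$ of its steps. By the arcsine law, this has probability about $(T^{1/2}/T^{2/3})^{1/2}=T^{-1/12}$. The regret is therefore about $T^{2/3-1/12}$.

In a larger model, $\mathcal C$ replaces the positive half-line, and $\lambda$ replaces the arcsine exponent $1/2$.

### 4.4 Lower bound under arbitrary tuning

One may try to repair PB by changing its temperature, its penalty, or its score. Suppose that, in each round, the posterior of each arm minimizes

$$
\sum_{i=1}^nS(q,x_i)+\frac{\Omega(q)}{\alpha}. \tag{4}
$$

Here $\Omega$ is any finite convex function minimized at $\pi$. The temperature $\alpha\in(0,\infty)$ may depend on the arm, the horizon, and the whole history.

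For a bounded positive definite kernel $K$, the kernel score is $S(q,x)=\|\mathbb E_qm_\theta-K(x,\cdot)\|^2$, where $m_\theta$ is the kernel mean embedding of $p_\theta$.

**Theorem 3.** *Let Assumption 1 hold with $|\Theta|=2$.*

*i) If $S$ is the PB loss $-\ln\mathbb E_qp_\theta(x)$, or a bounded kernel score with $m_{\theta_1}\ne m_{\theta_2}$, then $R(T)\ge cT^{7/12}$ for all $T\ge T_0$.*

*ii) If $S$ is the entropic loss in Eq.(1) with $\gamma>1$, then $R(T)\ge cT$ for all $T\ge T_0$.*

*The constants $c$ and $T_0$ do not depend on $\Omega$ or on the rule that chooses $\alpha$.*

The proof is in Appendix E. By Corollary 1, the exponent $7/12$ is thus the best that any such tuning of the PB loss can achieve.

**Remark 1.** The exponent is not caused by ties. Take Bernoulli arms with separate models $\{0.1,0.6\}$ and $\{0.4,0.9\}$, and with true means $0.6$ and $0.4$. Ties never occur, and arm 2 is played exactly when at least one draw is wrong. The upper bound in Appendix C.3, with $G=\{0.9\}$, and the lower bound in Appendix E apply to this instance. Its regret is again $T^{7/12+o(1)}$.

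### 4.5 Lower bound for Gaussian rewards

**Theorem 4.** *Let $p_\theta=\mathcal N(\theta,1)$, and let $\Theta$ be a compact interval that contains $\theta_2<\theta_1$ in its interior. Assume that the prior density is bounded above and away from zero. For $\gamma=1$ and any fixed $\alpha>0$, we have $R(T)\ge c\sqrt T$ for all large $T$.*

The proof is in Appendix F. We do not determine the exact exponent in this model.

## 5 CONCLUSION

For two arms and finite identifiable models with bounded likelihood ratios, we showed that Thompson sampling with Ent-VI and $\alpha\le1$ has logarithmic regret for every $\gamma<1$ and polynomial regret for PB. We computed the constant in the first case and the exponent in the second. Since the results concern exact minimizers, solving the PB objective more accurately cannot remove this failure. They do not establish which mechanism dominates in the neural-network experiments of Futami et al. (2022). Exact exponents for more arms and for continuous models remain open.

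# Supplementary Material

## A AUXILIARY LEMMAS

The *count* of an arm in a round is the number of its earlier plays. When we discuss a single arm, $\theta^*$ denotes its parameter, and we write

$$r_\theta:=p_\theta/p_{\theta^*},\qquad u_q:=\mathbb E_q r_\theta^\gamma.$$

Under Assumption 1, $q_n$ lies in the interior of the simplex. We differentiate Eq.(1) and find the Lagrange multiplier by averaging over $q_n$. This gives

$$
\ln\frac{q_n(\theta)}{\pi(\theta)}=\mathrm{KL}(q_n|\pi)+\frac\alpha\gamma\sum_{i=1}^n\Big(\frac{r_\theta(x_i)^\gamma}{u_{q_n}(x_i)}-1\Big). \tag{5}
$$

For $\gamma=1$, this is the fixed-point equation in McLatchie et al. (2025). The KL term lies between $0$ and $\max_\theta\ln(1/\pi(\theta))$.

**Lemma 1.** *In the setting of Theorem 1 or Theorem 2, for each $\delta\in(0,1)$,*

$$\mathbb E\big[\mathbf 1\{q_n(\theta^*)\le1-\delta\}/q_n(\theta^*)\big]\le Ce^{-cn}.$$

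*Proof.* Put $e_q:=\exp\{(\alpha/\gamma)(1-1/u_q)\}$. Eq.(5) gives

$$1/q_n(\theta^*)\le\pi(\theta^*)^{-1}\prod_{i\le n}e_{q_n}(x_i).$$

Since $1-1/u\le\ln u$ and $\alpha,\gamma\le1$, Jensen's inequality shows that each fixed $q$ satisfies

$$
\mathbb Ee_q\le\mathbb Eu_q^{\alpha/\gamma}\le(\mathbb Eu_q^{1/\gamma})^\alpha\le(\mathbb E\,\mathbb E_qr_\theta)^\alpha=1.
$$

The first inequality is strict unless $u_q=1$ almost surely. This cannot happen if $q(\theta^*)<1$. For $\gamma<1$ the reason is that $\mathbb Eu_q<1$, and for $\gamma=1$ it is Assumption 2.

The map $q\mapsto e_q(x)$ is continuous, uniformly in $x$. Hence the compact set $\{q:q(\theta^*)\le1-\delta\}$ has a finite cover by sets $O$ with $\mathbb E\sup_{q\in O}e_q<1$. The expectation in the lemma is at most $\pi(\theta^*)^{-1}\sum_O(\mathbb E\sup_{q\in O}e_q)^n$. ∎

We call a play of arm 2 *forced* if $\vartheta_2\notin G$. Let $Z$ be the number of forced plays in $T$ rounds.

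**Lemma 2.** *In the setting of Theorem 1 or Theorem 2,*

$$
\mathbb E[Z\mid\text{reward sequence of arm 2}]\le C+2\sum_{k<T}\mathbb E\big[1-q^1_k(\theta_1)\big].
$$

*Proof.* Condition on both reward sequences and on the past, and let the counts be $(k,k')$. If $\vartheta_2\notin G$ and $\vartheta_1=\theta_1$, then arm 1 is played. Thus a forced play has probability at most $(1-q^2_{k'}(G))(1-q^1_k(\theta_1))$, and a play of arm 1 has probability at least $(1-q^2_{k'}(G))q^1_k(\theta_1)$.

The first probability is therefore at most $1/q_k^1(\theta_1)-1$ times the second. Arm 1 is played at most once at each count. Summing over rounds bounds the expectation of $Z$, given both sequences, by $\sum_{k<T}(1/q^1_k(\theta_1)-1)$. We average over the rewards of arm 1 and use Lemma 1 with $\delta=1/2$. ∎

The next lemma needs no assumption on the model.

**Lemma 3.** *Condition on both reward sequences, and let $n\le T/4$. Suppose that arm 2 is played with conditional probability at least $s_k$ whenever its count is $k<n$ and the count of arm 1 lies in $[T/4,T]$. Then*

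$$\mathbb P(N(T)<n)\le\frac2T\sum_{k<n}\frac1{s_k}.$$

*Proof.* Consider the rounds in $(T/2,T]$ in which arm 2 has count below $n$. In each of them, the count of arm 1 lies in $[T/4,T]$. The expected number of these rounds with count $k$ is at most $1/s_k$. If $N(T)<n$, there are at least $T/2$ such rounds in total. Markov's inequality gives the claim. ∎

## B PROOF OF THEOREM 1 (LOGARITHMIC REGRET)

If $q(\theta^*)\ge1-\delta$, then $|r_\theta^\gamma/u_q-r_\theta^\gamma|\le C\delta$. Hence Eq.(5), Lemma 1, and Hoeffding's inequality give, for each $\eta>0$,

$$
\mathbb P\big(|n^{-1}\ln q_n(\theta)+\alpha D_\gamma(\theta^*,\theta)|>\eta\big)\le Ce^{-cn}. \tag{6}
$$

Put $I:=\alpha\min_{\theta\in G}D_\gamma(\theta_2,\theta)>0$, and fix $\eta\in(0,1)$.

*Upper bound.* Since $D_\gamma(\theta_1,\theta)>0$ for $\theta\neq\theta_1$, Eq.(6) and Lemma 2 give $\mathbb EZ\le C$. Let $n_+:=\lceil(1+\eta)\ln T/I\rceil$. We divide the unforced plays by the count $k$ of arm 2.

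- At most $n_+$ of them have $k<n_+$.
- Those with $k\ge n_+$ and $q^2_k(G)>1/T$ have expected number at most $\sum_{k\ge n_+}\mathbb P(q_k^2(G)>e^{-kI/(1+\eta)})\le C$, by Eq.(6).
- Those with $q^2_k(G)\le1/T$ have expected number at most 1.

Therefore $\mathbb EN(T)\le n_++C$.

*Lower bound.* Let $n_-:=\lfloor(1-\eta)\ln T/I\rfloor$. By Eq.(6) and the Borel–Cantelli lemma, $k^{-1}\ln q_k^2(G)\to-I$ and $q_k^1(\theta_1)\to1$ almost surely. So, with probability tending to one, $q_k^2(G)\ge T^{-1+\eta/2}$ for all $k<n_-$, and $q_k^1(\theta_1)\ge1/2$ for all $k\ge T/4$.

On this event, Lemma 3 applies with $s_k=T^{-1+\eta/2}/4$. It gives $\mathbb P(N(T)\ge n_-)\to1$. Letting $\eta\to0$ completes the proof. ∎

## C PROOF OF THEOREM 2 (REGRET EXPONENT)

We first express the posterior through a random walk. We then estimate the time that the walk spends outside $\mathcal C$, and finally convert these estimates into regret bounds. Throughout, $\gamma=1$, $\ell:=\ln T$, and $T$ is large.

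### C.1 Local form of the posterior

For an arm with parameter $\theta^*$, put

$$
\xi_i:=(r_j(x_i)-1)_{j\ne\theta^*},\qquad W_n:=\sum_{i\le n}\xi_i,\qquad \varepsilon_n:=(q_n(j))_{j\ne\theta^*}.
$$

The vectors $\xi_i$ are bounded and centered. Their covariance $\Sigma$ is positive definite by Assumption 2. Define $\Pi$ by Eq.(2), and let $Y(w):=\Sigma\Pi(w)-w$. The point $\Pi(w)$ is characterized by

$$\Pi(w)\ge0,\qquad Y(w)\ge0,\qquad\Pi(w)^\top Y(w)=0. \tag{7}$$

Both maps are positively homogeneous. They are also Lipschitz, because $\Pi(w)$ is the projection of $\Sigma^{-1}w$ onto the orthant in the $\Sigma$-norm.

**Lemma 4.** *There is an event $\mathcal E$ of probability at least $1-CT^{-2}$ on which $|\varepsilon_n|\le C\sqrt{\ell/n}$ for $1\le n\le T$, and on which, for $T^{1/3}\le n\le T$,*

$$
|n\varepsilon_n-\Pi(W_n)|\le C\ell n^{1/4},\qquad \ln\varepsilon_{n,j}\le-\alpha Y_j(W_n)+C\ell n^{1/4}.
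$$

*Proof.* Let $\mathcal E$ be the event that $|W_n|$ and $\|\sum_{i\le n}\xi_i\xi_i^\top-n\Sigma\|$ are at most $C\sqrt{n\ell}$ for all $n\le T$. Hoeffding's inequality and a union bound give its probability.

Write $\mathcal K(\varepsilon)$ for $\mathrm{KL}(q|\pi)$ in these coordinates. Then $\varepsilon_n$ maximizes

$$
F_n(\varepsilon):=\sum_{i\le n}\ln(1+\varepsilon^\top\xi_i)-\frac{\mathcal K(\varepsilon)-\mathcal K(0)}\alpha .
$$

We have $1+\varepsilon^\top\xi_i\in[1/B,B]$, and $\ln(1+y)\le y-y^2/(2B^2)$ in this range. For $n\ge C\ell$, the inequality $F_n(\varepsilon_n)\ge F_n(0)=0$ thus gives

$$cn|\varepsilon_n|^2\le C\sqrt{n\ell}\,|\varepsilon_n|+C.$$

This proves the first claim, which is trivial for $n<C\ell$.

Now let $n\ge T^{1/3}$ and $Q_n(\varepsilon):=\varepsilon^\top W_n-n\varepsilon^\top\Sigma\varepsilon/2$. For $\varepsilon\ge0$ with $|\varepsilon|\le C\sqrt{\ell/n}$, Taylor's theorem gives

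$$
|F_n(\varepsilon)-Q_n(\varepsilon)|\le C\big(n|\varepsilon|^3+\sqrt{n\ell}\,|\varepsilon|^2+|\varepsilon|\ln(e/|\varepsilon|)\big)\le C\ell^{3/2}n^{-1/2}.
$$

This region is feasible. It contains $\varepsilon_n$ and also $\Pi(W_n)/n$, which maximizes $Q_n$ over the orthant. Strong concavity of $Q_n$ yields $n|\varepsilon_n-\Pi(W_n)/n|^2\le C\ell^{3/2}n^{-1/2}$, and the second claim follows.

Finally, $\partial_jF_n(\varepsilon_n)=0$ reads

$$
\ln\frac{\varepsilon_{n,j}\,\pi(\theta^*)}{\pi(j)\,q_n(\theta^*)}=\alpha\sum_{i\le n}\frac{\xi_{i,j}}{1+\varepsilon_n^\top\xi_i}=\alpha(W_n-n\Sigma\varepsilon_n)_j+O(\ell).
$$

Substituting the second claim gives the third. ∎

For arm 2, define the Lipschitz and positively homogeneous function

$$h(w):=\max_{j\in G}\big(\Pi_j(w)-Y_j(w)\big).$$

By Eq.(7), $\mathcal C=\{h>0\}$. Fix $\eta>0$. On $\mathcal E$, for large $T$ and $T^{1/3}\le k\le T$, Lemma 4 gives

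$$
h(W_k)\ge2\eta\sqrt k\ \Rightarrow\ q_k^2(G)\ge\frac{\eta}{\sqrt k},\qquad
h(W_k)\le-\eta\sqrt k\ \Rightarrow\ q_k^2(G)\le T^{-2}. \tag{8}
$$

### C.2 Time spent in the cone

For $\kappa\ge1$, let

$$
\lambda_\kappa:=\inf\Big\{\mathcal D(f)+\kappa\int_{\{h<-1/\kappa\}}f^2d\nu:\ f\in H^1(\nu),\ \|f\|_{L^2(\nu)}=1\Big\}.
$$

**Lemma 5.** *We have $0<\lambda<\infty$, and $\lambda_\kappa\uparrow\lambda$ as $\kappa\to\infty$.*

*Proof.* Let $\Psi(z):=\Sigma z^+-z^-$, where $z^\pm$ are the coordinatewise positive and negative parts. By Eq.(7), $\Psi$ is a bijection with inverse $\Pi-Y$. So $\Psi$ is bi-Lipschitz, and $h(\Psi(z))=\max_{j\in G}z_j$. In particular, $\{h>0\}$ and $\{h<0\}$ are nonempty open sets, and $\lambda<\infty$.

The numbers $\lambda_\kappa$ are nondecreasing and at most $\lambda$. The embedding $H^1(\nu)\subset L^2(\nu)$ is compact, as the Hermite expansion shows. Hence a subsequence of near-minimizers converges strongly in $L^2(\nu)$ and weakly in $H^1(\nu)$. Its limit $f$ has norm one, vanishes almost everywhere on $\{h<0\}$, and satisfies $\mathcal D(f)\le\lim_\kappa\lambda_\kappa$. Since $f$ is not constant, $\mathcal D(f)>0$.

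It remains to approximate $f$ in $H^1(\nu)$ by elements of $C_c^\infty(\mathcal C)$, since this gives $\lambda\le\mathcal D(f)$. After a smooth cutoff, we may assume that $f$ has compact support and use the unweighted $H^1$ norm. Composition with a bi-Lipschitz bijection is an isomorphism of $H^1$.

The function $g:=f\circ\Psi$ vanishes almost everywhere on $\{\max_{j\in G}z_j<0\}$. Its translates $g(\cdot-t\mathbf 1)$ are supported in $\{\max_{j\in G}z_j\ge t\}$ and converge to $g$ in $H^1$ as $t\downarrow0$. Composing them with $\Psi^{-1}$ gives functions with compact support in $\mathcal C$, which we mollify. ∎

Let $A_n:=\#\{0\le k<n:q_k^2(G)\le T^{-2}\}$. It depends only on the reward sequence of arm 2.

**Lemma 6.** *i) For $0<\lambda'<\min\{\lambda,1\}$, real $m\ge\sqrt T$, and $1\le n\le T$,*

$$\mathbb P(A_n\le m)\le C(m/n)^{\lambda'}.$$

*ii) For $\lambda''>\lambda$, there is $\eta>0$ such that, for $T^{1/3}\le m\le n\le T$,*

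$$\mathbb P\big(q_k^2(G)\ge\eta/\sqrt k\text{ for all }m\le k\le n\big)\ge c(m/n)^{\lambda''}-CT^{-2}.$$

*Proof.* We use the following consequence of the strong approximation theorem of Zaitsev (1998). A walk with bounded, centered, i.i.d. steps of nonsingular covariance $\Sigma$ can be coupled with a Brownian motion $\mathsf B$ of the same covariance so that $\mathbb E\exp(c\max_{k\le T}|W_k-\mathsf B_k|)\le T^C$.

We combine this with the Gaussian tail of Brownian oscillations on unit intervals. Outside an event of probability $CT^{-2}$, both $\mathcal E$ and the following bound hold:

$$\sup_{s\le T}|W_{\lfloor s\rfloor}-\mathsf B_s|\le C\ell. \tag{9}$$

The process $U_v:=e^{-v/2}\mathsf B_{e^v}$ is a stationary Ornstein–Uhlenbeck process. It is reversible with respect to $\nu$, and its Dirichlet form is $\mathcal D$.

i) We may assume $m<n$. By Lemma 5, we can fix $\kappa$ with $\lambda_\kappa\ge\lambda'$. Put $V:=\kappa\mathbf 1\{h<-1/\kappa\}$.

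Suppose that $\mathcal E$ and Eq.(9) hold. If $s\in[m,n)$ and $V(U_{\ln s})>0$, then $k=\lfloor s\rfloor$ satisfies $h(W_k)\le-\sqrt k/(2\kappa)$. By Eq.(8), this $k$ is counted in $A_n$. Therefore

$$
X:=\int_{\ln m}^{\ln n}V(U_v)\,dv=\int_m^nV(U_{\ln s})\frac{ds}s\le\frac{\kappa A_n}m.
$$

The Feynman–Kac semigroup with potential $V$ has $L^2(\nu)$ norm $e^{-t\lambda_\kappa}$ at time $t$. Hence $\mathbb Ee^{-X}\le(m/n)^{\lambda_\kappa}$, and

$$\mathbb P(A_n\le m)\le \mathbb P(X\le\kappa)+CT^{-2}\le e^\kappa(m/n)^{\lambda'}+CT^{-2}.$$

The last term is absorbed because $m/n\ge T^{-1/2}$.

ii) Choose $f\in C_c^\infty(\mathcal C)$ with norm one and $\mathcal D(f)\le\lambda''$. Choose a bounded open set $O\supset\operatorname{supp}f$ whose closure lies in $\mathcal C$. Then $h\ge3\eta$ on $O$ for some $\eta>0$.

Let $P_t^O$ be the semigroup of $U$ killed on leaving $O$. Positivity, the spectral theorem, and Jensen's inequality give

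$$
\mathbb P(U_v\in O\text{ for all }v\in[0,t])=\langle1,P_t^O1\rangle_\nu\ge\frac{\langle f,P_t^Of\rangle_\nu}{\|f\|_\infty^2}\ge\frac{e^{-t\lambda''}}{\|f\|_\infty^2}.
$$

By stationarity, this applies on $[\ln m,\ln n]$. Eqs.(8) and (9) then give the claim. ∎

### C.3 Upper bound

By Lemmas 2 and 4, the expectation of $Z$ given the reward sequence of arm 2 is at most $z:=C\sqrt{T\ell}$. We may take $z\ge\sqrt T$.

With probability at least $1-1/T$, no round draws $\vartheta_2\in G$ at a count $k$ with $q^2_k(G)\le T^{-2}$. On this event, $N(T)\ge n$ implies $Z\ge A_n$. Fix $0<\lambda'<\min\{\lambda,1\}$. The conditional Markov inequality and Lemma 6 i) give, for $n\le T$,

$$
\mathbb P(N(T)\ge n)\le\frac1T+\mathbb E\min\Big\{1,\frac z{A_n}\Big\}
\le\frac1T+\int_0^1\mathbb P\Big(A_n\le\frac zt\Big)dt\le C\Big(\frac zn\Big)^{\lambda'}. \tag{10}
$$

Let $n_0:=\lceil T^{2/3}\rceil$. On $\mathcal E$, we have $q^2_k(G)\le C\sqrt{\ell/n_0}$ for $n_0\le k\le T$. So the expected number of unforced plays at counts $k\ge n_0$ is at most

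$$CT\sqrt{\ell/n_0}\;\mathbb P(N(T)\ge n_0)+T\,\mathbb P(\mathcal E^c).$$

We add the forced plays and the plays at counts below $n_0$. By Eq.(10),

$$
\mathbb EN(T)\le z+\sum_{n\le n_0}\mathbb P(N(T)\ge n)+C\sqrt\ell\,n_0\,\mathbb P(N(T)\ge n_0)+C\le C\ell\,T^{2/3-\lambda'/6}.
$$

Letting $\lambda'\uparrow\min\{\lambda,1\}$ gives $R(T)\le T^{\beta+o(1)}$.

### C.4 Lower bound

Let $\theta_-$ minimize $\mu$ over $\Theta$, so that $\theta_-\ne\theta_1$. We apply Section C.1 to arm 1, with its own $W$, $\Sigma$, and $\Pi$.

The open set $\{w:\Pi_{\theta_-}(w)>1\}$ is nonempty, because $\Pi(\Sigma u)=u$ for $u\ge0$. Brownian motion stays in this set throughout $[1/4,1]$ with positive probability. By Donsker's theorem and Lemma 4, the event

$$
E_1:=\Big\{q^1_k(\theta_-)\ge\frac1{2\sqrt T}\ \text{ and }\ q_k^1(\theta_1)\ge\frac12\ \text{ for all }k\in[T/4,T]\Big\}
$$

has probability at least $c$.

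Arm 2 wins or ties if $\vartheta_1=\theta_-$. It also wins or ties if $\vartheta_1=\theta_1$ and $\vartheta_2\in G$. Hence, on $E_1$, Lemma 3 applies with

$$s_k=\tfrac14\max\{T^{-1/2},\,q_k^2(G)\}.$$

Taking $n=\lfloor\sqrt T/16\rfloor$ gives $R(T)\ge c\sqrt T$. This settles the case $\lambda\ge1$.

If $\lambda<1$, fix $\lambda''\in(\lambda,1)$ and take $\eta$ from Lemma 6 ii). Put $m:=\lfloor\delta\sqrt T\rfloor$ and $n:=\lfloor\delta T^{2/3}\rfloor$. Let $E_2$ be the event in Lemma 6 ii). It is independent of $E_1$ and has probability at least $cT^{-\lambda''/6}$. For a small fixed $\delta$, on $E_1\cap E_2$,

$$\sum_{k<n}\frac1{s_k}\le4m\sqrt T+\frac{4n^{3/2}}\eta\le\frac T4.$$

Lemma 3 now gives $\mathbb EN(T)\ge\frac n2\mathbb P(E_1)\mathbb P(E_2)\ge cT^{2/3-\lambda''/6}$. Letting $\lambda''\downarrow\lambda$ completes the proof. ∎

## D PROOF OF COROLLARY 1 (EXPLICIT EXPONENTS)

After the change of variables $y=\Sigma^{-1/2}w$, the operator of the form $\mathcal D$ is $-\frac12(\nabla^2-y\cdot\nabla)$, where $\nabla^2$ is the Laplacian. A harmonic function that is homogeneous of degree $b$ is an eigenfunction with eigenvalue $b/2$. A positive Dirichlet eigenfunction belongs to the principal eigenvalue.

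i) Here $\mathcal C=(0,\infty)$, and the eigenfunction is $y$. Thus $\lambda=1/2$ and $\beta=7/12$.

ii) Index $J$ by $1,2$ with $1\in G$, and measure angles with the inner product $w^\top\Sigma^{-1}w'$. The map $\Psi$ of Lemma 5 sends the quadrant $\{z_1,z_2\ge0\}$ to the cone spanned by $\Sigma e_1$ and $\Sigma e_2$, whose angle is $\varphi$. It sends $\{z_1\ge0\ge z_2\}$ to the cone spanned by $\Sigma e_1$ and $-e_2$, whose angle is $90^\circ$. The quadrant $\{z_2\ge0\ge z_1\}$ is symmetric.

Hence $\mathcal C$ is a wedge of the stated angle $\omega$. In polar coordinates $(r,\psi)$, its positive eigenfunction is $r^b\sin(b\psi)$ with $b=180^\circ/\omega$. So $\lambda=90^\circ/\omega<1$, which gives the formula.

To construct examples, let $d_j(x)\in\{-1,1\}$ encode the $j$-th binary digit of $x\in[0,1]$, so that $x=\frac12+\sum_j2^{-j-1}d_j(x)$. Let $p_{\theta_2}\equiv1$. For a unit vector $s\in\mathbb R^2$, the density $1+(s_1d_1+s_2d_2)/2$ has mean $1/2+s_1/8+s_2/16$.

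For any $\varphi\in(0^\circ,180^\circ)$, choose two unit vectors at angle $\varphi$ whose means are distinct and exceed $1/2$. Taking $\theta_1$ to have the larger mean gives $|G|=1$, and taking the smaller gives $|G|=2$. Thus $\omega$ covers $(90^\circ,360^\circ)$, and $\beta$ covers $(1/2,5/8)$.

iii) Let $p_{\theta_2}\equiv1$ and $p_j=1+d_j/2$ for $j=1,\dots,M$, and let $\theta_1$ be the index $M$. Then $G=J$, $\Sigma=I/4$, and $\mathcal C$ is the complement of the closed negative orthant.

Fix a smooth $g:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Let $a<1$ be the expectation of $g^2$ under $\mathcal N(0,1/4)$. After a cutoff at infinity and normalization, $f(w):=1-\prod_jg(w_j)$ can be used in Eq.(3). It satisfies $\|1-f\|_{L^2(\nu)}^2=a^M$ and $\mathcal D(f)\le CMa^{M-1}$, with $C$ independent of $M$. Hence $\lambda\to0$ as $M\to\infty$. ∎

## E PROOF OF THEOREM 3 (ARBITRARY TUNING)

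For one arm, let $\varepsilon$ be the posterior mass of the wrong parameter $\theta'$, and regard $S$ as a function of $\varepsilon\in[0,1]$. For each score in the theorem, its first two derivatives are bounded in absolute value by a constant $L$. Put $\xi(x):=-\partial_\varepsilon S(0,x)$ and $W_k:=\sum_{i\le k}\xi(x_i)$.

For the entropic loss, $\xi=(r_{\theta'}^\gamma-1)/\gamma$. If $\gamma=1$, it is centered and has positive variance. If $\gamma>1$, it has positive mean by Jensen's inequality.

For the kernel score, $\xi=2(g-\mathbb E_{p_{\theta^*}}g)$ with $g:=m_{\theta'}-m_{\theta^*}$, so it is centered. Its variance is positive. Otherwise $g$ would be almost surely constant under the two equivalent distributions, and then $\|g\|^2=\mathbb E_{p_{\theta'}}g-\mathbb E_{p_{\theta^*}}g=0$.

With $k\ge1$ rewards, the derivative of the sum in Eq.(4) is at most $-W_k+Lk\varepsilon$. The penalty is nonincreasing on $[0,\pi(\theta')]$. So, whatever the temperature, every minimizer satisfies

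$$\varepsilon\ge\min\{\pi(\theta'),\,W_k/(Lk)\}. \tag{11}$$

We now use superscripts for the arms. Arm 2 is played with probability

$$
\varepsilon^{(1)}\varepsilon^{(2)}+\tfrac12\varepsilon^{(1)}(1-\varepsilon^{(2)})+\tfrac12(1-\varepsilon^{(1)})\varepsilon^{(2)}=\tfrac12\big(\varepsilon^{(1)}+\varepsilon^{(2)}\big). \tag{12}
$$

*Proof of i).* Put $m:=\lfloor\delta\sqrt T\rfloor$ and $n:=\lfloor\delta T^{2/3}\rfloor$. Consider the independent events

$$
E_1:=\{W^{(1)}_k\ge\sqrt T\text{ for all }k\in[T/4,T]\},\qquad
E_2:=\{W^{(2)}_k\ge k/\sqrt n\text{ for all }k\in[m,n]\}.
$$

On their intersection, Eqs.(11) and (12) allow us to use Lemma 3 for large $T$, with $s_k=1/(2L\sqrt T)$ for $k<m$ and $s_k=1/(2L\sqrt n)$ for $m\le k<n$. For a small fixed $\delta$, we have $\sum_{k<n}1/s_k\le T/4$. Thus

$$\mathbb EN(T)\ge\tfrac n2\,\mathbb P(E_1)\,\mathbb P(E_2).$$

Donsker's theorem gives $\mathbb P(E_1)\ge c$. To bound $\mathbb P(E_2)$, let $X_k:=W_k^{(2)}-k/\sqrt n$, and let $\sigma^2$ be the variance of one step. We use three stages.

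1. Since $m/\sqrt n=o(\sqrt m)$, the central limit theorem gives $\mathbb P(X_m\ge\sqrt m)\ge c$.
2. Let $\kappa:=4/\sigma^2$. Then $\mathbb E\exp\{\kappa(X_{k+1}-X_k)/\sqrt n\}=1+\kappa/n+o(1/n)$, so $e^{\kappa X_k/\sqrt n}$ is a submartingale for large $n$. Start from a point in $[\sqrt m,\sqrt n)$, and let $p$ be the probability of leaving $(0,\sqrt n)$ upward. The steps are bounded, so optional stopping gives $1+\kappa\sqrt{m/n}\le1+pe^{2\kappa}$. Hence $p\ge c\sqrt{m/n}$. If $X_m\ge\sqrt n$, this stage is unnecessary.
3. From a point at or above $\sqrt n$, the walk stays positive for $n$ further steps with probability at least $c$, by Donsker's theorem.

The strong Markov property gives $\mathbb P(E_2)\ge c\sqrt{m/n}$. Therefore $\mathbb EN(T)\ge c\sqrt{mn}\ge cT^{7/12}$.

*Proof of ii).* By the strong law, with probability tending to one, $W_k^{(1)}\ge ck$ for all $k\ge T/4$. Eqs.(11) and (12) then allow $s_k=c$ in Lemma 3. We take $n=\lfloor\delta T\rfloor$ with $\delta$ small. ∎

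## F PROOF OF THEOREM 4 (GAUSSIAN REWARDS)

We translate the model so that $\theta_1=0$, and we fix $b\in(\min\Theta,\theta_2)$.

**Arm 2.** The function $\ln\mathbb E_qp_\theta(x)$ is weakly continuous in $q$ on a compact set and has an integrable envelope. So the strong law holds uniformly in $q$. Comparing $q_k^2$ in Eq.(1) with uniform distributions on small intervals around $\theta_2$ shows that $\mathrm{KL}(p_{\theta_2}|\mathbb E_{q_k^2}p_\theta)\to0$ almost surely.

Gaussian location mixtures are identifiable, so $q_k^2$ converges weakly to the point mass at $\theta_2$. Each $q_k^2$ has a positive density. Hence, for some $c>0$,

$$\mathbb P\Big(\inf_{k\ge0}q_k^2(\theta>b)\ge c\Big)\ge\frac12. \tag{13}$$

**Expansion for arm 1.** Let $H_j$ be the orthonormal Hermite polynomials. Their generating function gives

$$
\frac{\mathbb E_qp_\theta}{p_0}-1=\sum_{j\ge1}v_j(q)H_j,\qquad v_j(q):=\frac{\mathbb E_q\theta^j}{\sqrt{j!}}.
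$$

Let $D$ be the length of $\Theta$. Put $a_1:=1$ and $a_j:=\sqrt2D^{j-2}/\sqrt{j!}$ for $j\ge2$. Then $|v_j|\le a_jv_2$ for $j\ge2$, so $|v_j|\le a_j\|v\|$ for all $j$, where $\|\cdot\|$ is the $\ell^2$ norm. Gaussian hypercontractivity gives $\|H_j\|_{L^4}\le3^{j/2}$. Thus $\sum_ja_j\|H_j\|_{L^4}<\infty$, and $F:=\sum_ja_j|H_j|$ lies in $L^4$.

Write $y(q):=\sqrt T\,v(q)$ and $W_{k,j}:=\sum_{i\le k}H_j(x_i)$. Uniformly over $k\le T$ and over $q$ with $y=y(q)$ in a fixed bounded set,

$$
L_k(q):=\sum_{i\le k}\ln\frac{\mathbb E_qp_\theta(x_i)}{p_0(x_i)}=\sum_j\frac{y_jW_{k,j}}{\sqrt T}-\frac k{2T}\|y\|^2+o_P(1). \tag{14}
$$

Indeed, $\max_{i\le T}F(x_i)=o_P(\sqrt T)$, so the Taylor remainder is of order $T^{-3/2}\sum_{i\le T}F(x_i)^3=o_P(1)$. By Doob's inequality, the maximal error in the quadratic term has expectation at most $CT^{-1/2}(\sum_ja_j\|H_j\|_{L^4})^2$.

**A favorable event.** Let $\rho$ be uniform on $[\min\Theta,b]$, and put $v^\circ:=v(\rho)$. For a constant $A\ge1$ to be chosen, define

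$$
X_T:=\sum_ja_j\max_{k\le T}\Big|\frac{W_{k,j}}{\sqrt T}-\frac kTAv^\circ_j\Big|.
$$

Doob's inequality makes the tails of this series small in expectation, uniformly in $T$. By Donsker's theorem, $X_T$ therefore converges in law to $\sum_ja_j\sup_{s\le1}|\mathsf B_j(s)-sAv^\circ_j|$, where the $\mathsf B_j$ are independent standard Brownian motions. This is a convergent series of independent nonnegative terms, each with zero in its support. So it is less than 1 with positive probability.

Consequently, with probability bounded away from zero, $X_T\le1$ and the error in Eq.(14) is at most 1 on the ball $\|y-Av^\circ\|\le A^{2/3}$. On this event and this ball,

$$
\Big|L_k(q)-\frac k{2T}\big(A^2\|v^\circ\|^2-\|y-Av^\circ\|^2\big)\Big|\le\|y\|+1. \tag{15}
$$

**Location of the posterior.** In this step, $C$ does not depend on $A$. Let

$$q^\circ:=\Big(1-\frac A{\sqrt T}\Big)\mathrm{Unif}[-T^{-1/4},T^{-1/4}]+\frac A{\sqrt T}\,\rho .$$

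For large $T$, we have $\|y(q^\circ)-Av^\circ\|\le C$ and $\mathrm{KL}(q^\circ|\pi)\le\frac14\ln T+C$. The Gaussian maximizes entropy for a given second moment, so every $q$ satisfies

$$\mathrm{KL}(q|\pi)\ge-\tfrac12\ln\mathbb E_q\theta^2-C\ge\tfrac14\ln T-\tfrac12\ln\|y(q)\|-C.$$

Put $\Phi_k(q):=L_k(q)-\mathrm{KL}(q|\pi)/\alpha$, which $q_k^1$ maximizes. For $k\in[T/4,T]$ and $\|y(q)-Av^\circ\|=A^{2/3}$, these bounds and Eq.(15) give

$$\Phi_k(q)-\Phi_k(q^\circ)\le-\tfrac18A^{4/3}+CA.$$

For large $A$, the right side is negative, and $y(q^\circ)$ lies inside the ball. Since $\Phi_k$ is concave and $y$ is affine, it follows that $\|y(q_k^1)-Av^\circ\|\le A^{2/3}$.

**Regret.** Let $\psi(\theta):=\theta^2(b-\theta)$. Then $\mathbb E_q\psi=\sqrt2\,b\,v_2(q)-\sqrt6\,v_3(q)$ and $\mathbb E_\rho\psi>0$. For a sufficiently large fixed $A$,

$$\sqrt T\,\mathbb E_{q_k^1}\psi\ge A\,\mathbb E_\rho\psi-CA^{2/3}\ge1.$$

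We also have $\psi\le C\mathbf 1\{\theta<b\}$ on $\Theta$. Hence, with probability at least $c$, $q_k^1(\theta<b)\ge c/\sqrt T$ for all $k\in[T/4,T]$.

This event is independent of the event in Eq.(13). On their intersection, Lemma 3 applies with $s_k=c/\sqrt T$. Taking $n=\lfloor\delta\sqrt T\rfloor$ with $\delta$ small gives $R(T)\ge c\sqrt T$. ∎
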